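# Randomized Data-Driven Stabilization of LPV Systems with Unknown Exogenous Scheduling Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the cost of stabilizing a linear parameter-varying (LPV) system whose matrices and scheduling signal are unknown. The system is noise-free and unconstrained, and its state is measured. The scheduling signal may vary arbitrarily fast but does not react to the controller. Suppose that some unknown gain halves the state every $h$ steps, and that this gain and the system matrices obey a known norm bound. We give a randomized controller that stabilizes every such system with $n$ states and $m$ inputs. For fixed $h$ and norm bound, the logarithm of its infinite-horizon cost is $O(nm^{2h+1})$ with high probability, although its memory is exponential. For deterministic controllers, this logarithm is exponential in $m$ in the worst case. With enough states and a norm bound of order $\sqrt h$, no randomized controller can lower the degree in $m$ below $(h-6)/4$. If the system is quadratically stabilizable and only its input matrix is scheduled, a polynomial-time controller makes the logarithm polynomial in all parameters. Without this structure, a doubly exponential cost can be unavoidable even when the scheduling bound is known and the model-based cost is polynomial.

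## I. Introduction

Most data-driven methods for LPV systems need measurements of the scheduling signal. Xie, Berberich, Brändle and Allgöwer [1] replaced these measurements by a known quadratic matrix inequality (QMI). They characterize the system matrices consistent with offline data and apply the min-max model predictive control (MPC) of [2] to all of them. Related schemes treat integral quadratic constraints [3] and time-varying systems [4]. The guarantees of [1] require a semidefinite program (SDP) to be feasible. This can fail for arbitrarily long data even if the true system is quadratically stabilizable. The authors of [1] suggest estimating the scheduling signal and its bound to reduce this conservatism. We ask what it costs to remove it, that is, to stabilize from data every system that a gain designed with the model would stabilize.

Switching through a list of controllers achieves stability [5], [6], but the resulting transient bounds are doubly exponential in the dimension, see [7]. A singly exponential transient is unavoidable already for time-invariant systems [8]. It is attained efficiently in [7] for fully actuated systems with perturbations of gain $O(1/\sqrt n)$. Those perturbations may be dynamic and react to the controller, so they are more general than ours in these respects. Underactuation, optimal robustness and perturbed inputs are posed there as open questions. For unknown time-varying systems, [9] requires slow or infrequent changes. The regret bounds of [10] either grow with the variability of the dynamics or are exponential in the dimension.

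We use a property that a QMI cannot express: an exogenous scheduling signal is independent of the controller's random numbers. Let $J$ be the normalized infinite-horizon quadratic cost. For noise-free, unconstrained state feedback with known norm bounds, we prove the following.

1. If some gain halves the state every $h$ steps, a randomized controller achieves $\log J=O(nm^{2h+1})$ for fixed $h$ and norm bound (Theorem 1). It needs no model, QMI, rate bound or initial stabilizing gain. It stores exponentially many weights.
2. If only the input matrix is scheduled and the system is quadratically stabilizable, a polynomial-time controller makes $\log J$ polynomial in all parameters (Theorem 2). The system may be underactuated. For deterministic controllers, $\log J$ is exponential in $m$ even in this class (Proposition 1).
3. The degree in Theorem 1 has the optimal order $\Theta(h)$, for $m\ge3$, $n\ge h^2m$ and a norm bound of order $\sqrt h$ (Theorem 3).
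4. Knowing the QMI, as in [1], does not give a bound that is polynomial in all parameters. There are systems with polynomial model-based cost on which every controller without the model incurs $J\ge\exp\exp(\Omega(n^{1/3}))$ (Theorem 4).

Several tools are borrowed. Evaluating all policies from one random trajectory goes back to [11], and combining such estimates with multiplicative weights to [12]. For continuous inputs, we replace likelihood ratios by signed weights that are exact on quadratic functions. Theorem 2 applies one-point gradient estimates [13] to the SDP variables of [1], [2]. The lower bounds hide information in a product of small correlations, as in rank-one tensor bandits [14]. Storing the history in the state, so that a quadratic form can check it, resembles the clock construction in [15].

Section II states the problem. Section III shows how one experiment evaluates all gains. Section IV presents the controllers, Section V proves the lower bounds, and Section VI concludes.

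*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The letter $c$ denotes absolute positive constants. We use Ville's inequality: a nonnegative supermartingale $U_k$ satisfies $\sup_kU_k\le U_0/\delta$ with probability at least $1-\delta$.

## II. Problem Setup

The system is the one of [1],
$$x_{t+1}=A_sx_t+B_su_t+\Delta_tz_t,\qquad z_t=Cx_t+Du_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Put $[A_t\ B_t]=[A_s\ B_s]+\Delta_t[C\ D]$ and
$$\Phi_F(t',t)=(A_{t'-1}+B_{t'-1}F)\cdots(A_t+B_tF).$$
A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed. For $x_0\ne0$, its cost is
$$J=\frac1{\|x_0\|^2}\sum_{t=0}^\infty\big(\|x_t\|^2+\|u_t\|^2\big).$$
Other positive definite weights change $\log J$ by a bounded amount.

**Assumption 1.** The sequence $(\Delta_t)$ is exogenous, meaning that it is fixed before the seed is drawn. Moreover, $\|[A_t\ B_t]\|\le\beta$ for all $t$, where $\beta\ge1$.

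Stabilizability is expressed in one of two ways.

**Assumption 2.** There is a gain $F$ with $\|F\|\le\beta$ and $\|\Phi_F(t+h,t)\|\le\frac12$ for all $t$.

**Assumption 3.** There are $F$ and $P$ with $\|F\|\le\beta$, $I\preceq P\preceq\kappa I$ and
$$(A_t+B_tF)^\top P(A_t+B_tF)\preceq(1-\varepsilon)P\quad\text{for all }t, \tag{2}$$
where $\varepsilon\in(0,1)$.

Assumption 3 holds for some $\beta,\kappa,\varepsilon$ whenever the SDP of [1], or its model-based version, is feasible. It implies Assumption 2 as soon as $\kappa(1-\varepsilon)^h\le\frac14$. Our controllers know only $(\beta,h)$ or $(\beta,\kappa,\varepsilon)$.

**Example 1.** Let $n=1$ and
$$x_{t+1}=2x_t+(B_s+\Delta_t)u_t,\qquad\|B_s\|=3,\quad\|\Delta_t\|\le1.$$
The gain $F=-\frac29B_s^\top$ gives $|x_{t+1}|\le\frac23|x_t|$. Hence the assumptions hold with $\beta=5$, $h=2$, $\kappa=1$ and $\varepsilon=\frac59$. Suppose that $\Delta_t=-B_s/3$ during an offline experiment. Then the input matrix $B_s/3$ is consistent with the data, and an admissible scheduling value cancels it. Thus the SDP of [1] is infeasible for every length of this experiment.

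## III. Data-Driven Evaluation of Feedback Gains

This section shows that one randomly excited trajectory gives an unbiased estimate of the contraction achieved by every gain. Neither $A_t$, $B_t$ nor $\Delta_t$ is estimated.

Let $\eta\in\mathbb R^m$ be zero with probability $\frac12$, and uniform on the unit sphere otherwise. For $\|f\|\le1$, define
$$\phi(\eta,f)=\begin{cases}2(1-\|f\|^2),&\eta=0,\\ 2m\,\eta^\top f+m(m+2)(\eta^\top f)^2-m\|f\|^2,&\|\eta\|=1,\end{cases}$$
and put $\Gamma=m(m+3)$.

**Lemma 1.** Every polynomial $\psi$ of degree at most two satisfies $\mathbb E[\phi(\eta,f)\psi(\eta)]=\psi(f)$. Moreover, $|\phi|\le\Gamma$ and $\mathbb E\phi^2\le\Gamma$.

*Proof.* On the sphere, odd moments vanish and
$$\mathbb E[\eta\eta^\top]=\frac Im,\qquad \mathbb E[(\eta^\top f)^2\eta\eta^\top]=\frac{\|f\|^2I+2ff^\top}{m(m+2)}.$$
Including the atom at zero, we get $\mathbb E\phi=1$, $\mathbb E[\phi\eta]=f$ and $\mathbb E[\phi\eta\eta^\top]=ff^\top$. This proves the first claim. The definition gives $-3m\le\phi\le\Gamma$. Finally,
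$$\mathbb E\phi^2=2(1-\|f\|^2)^2+2m\|f\|^2+m(m+1)\|f\|^4.$$
This is convex in $\|f\|^2\in[0,1]$, with end values $2$ and $\Gamma$. ∎

An *experiment* starting at time $t_0$ applies $u_t=\beta\|x_t\|\eta_t$ for $h$ steps, with independent copies $\eta_t$ of $\eta$. For $\|F\|\le\beta$, let $f_t=Fx_t/(\beta\|x_t\|)$, with $f_t=0$ if $x_t=0$, and
$$Y(F)=\prod_{t=t_0}^{t_0+h-1}\phi(\eta_t,f_t).$$

**Lemma 2 (Data-driven evaluation of $F$).** Suppose Assumption 1 holds. Conditionally on the history up to $t_0$,
$$\mathbb E\big[Y(F)\|x_{t_0+h}\|^2\big]=\|\Phi_F(t_0+h,t_0)x_{t_0}\|^2 .$$
Moreover, $|Y(F)|\le\Gamma^h$ and $\mathbb EY(F)^2\le\Gamma^h$.

*Proof.* Let $V_t(x)=\|\Phi_F(t_0+h,t)x\|^2$. Since the scheduling signal is exogenous, these quadratic forms do not depend on the seed. Given the history up to $t$, the function
$$\eta\mapsto V_{t+1}(A_tx_t+\beta\|x_t\|B_t\eta)$$
is therefore a fixed quadratic polynomial. Its value at $f_t$ is $V_t(x_t)$. By Lemma 1, the conditional mean of $\phi(\eta_t,f_t)V_{t+1}(x_{t+1})$ is $V_t(x_t)$. Applying this backwards from $t=t_0+h-1$ proves the identity. The bounds follow from Lemma 1 by the same successive conditioning. ∎

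## IV. Randomized Data-Driven Control of LPV Systems

Sections IV-A and IV-B treat general systems. Section IV-C gives a polynomial-time scheme for scheduled input matrices. Both schemes apply $u_t=0$ once the state is zero.

### A. The control scheme

Put
$$b=2\beta^4,\qquad\bar\ell=b^h,\qquad p=\frac1{32\bar\ell},\qquad\tau=\frac1{2^{10}\bar\ell^3\Gamma^h}.$$
If $\|u_t\|\le\beta\|x_t\|$, then $\|x_{t+1}\|^2\le b\|x_t\|^2$. Let $\mathcal N$ be a maximal $\beta/(5hb^{h/2})$-separated subset of $\{F:\|F\|\le\beta\}$. Comparing volumes gives
$$|\mathcal N|\le(1+10hb^{h/2})^{nm}\le b^{4nmh}. \tag{3}$$

**Algorithm 1.** Set $w_0(F)=1$ for $F\in\mathcal N$. In block $k$, which consists of the times $kh,\dots,kh+h-1$, do one of the following.

1. With probability $1-p$, draw $F$ from the distribution $\pi_k$ proportional to $w_k$. Apply $u_t=Fx_t$ throughout the block and keep the weights.
2. With probability $p$, run an experiment. With $g_k=\|x_{(k+1)h}\|^2/\|x_{kh}\|^2$, set
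$$w_{k+1}(F)=w_k(F)\big(1-\tau g_kY(F)/p\big),\qquad F\in\mathcal N.$$

The weights stay positive because $|\tau g_kY(F)/p|\le\frac1{32}$.

### B. Closed-loop guarantees

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For $\delta\in(0,1)$, let
$$\Lambda_1=2^{10}b^{3h}\Gamma^h\big(5nmh\log b+\log(1/\delta)\big).$$
With probability at least $1-\delta$, Algorithm 1 achieves
$$\|x_t\|^2\le e^{\Lambda_1-t/(4h)}\|x_0\|^2\quad\text{for all }t,\qquad\log J\le2\Lambda_1 .$$

*Proof.* Let $F$ satisfy Assumption 2 and let $F^\star\in\mathcal N$ be a nearest point. Telescoping the products gives
$$\|\Phi_{F^\star}(t+h,t)\|\le\tfrac12+hb^{(h-1)/2}\beta\|F-F^\star\|\le0.7 .$$
For $F'\in\mathcal N$, put
$$\ell_k(F')=\frac{\|\Phi_{F'}((k+1)h,kh)x_{kh}\|^2}{\|x_{kh}\|^2},\qquad L_k=\sum_{F'}\pi_k(F')\ell_k(F').$$
Then $\ell_k(F^\star)\le\frac12$. We show that
$$U_k=\Big(\frac{\|x_{kh}\|}{\|x_0\|}\Big)^{2\tau}\frac1{\pi_k(F^\star)}$$
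decreases in conditional mean. We condition on the history up to time $kh$ and may assume $x_{kh}\ne0$.

In case 1, the inequality $g^\tau\le1+\tau(g-1)$ gives
$$\mathbb E[U_{k+1}/U_k]\le1-\tau+\tau L_k. \tag{4}$$

In case 2, let $a^\star=\tau g_kY(F^\star)/p$ and $a=\sum_{F'}\pi_k(F')\tau g_kY(F')/p$. Since $|a|,|a^\star|\le\frac1{32}$ and $g_k^\tau\le1+\tau\bar\ell$,
$$\frac{U_{k+1}}{U_k}=g_k^\tau\,\frac{1-a}{1-a^\star}\le1-a+a^\star+2\big((a^\star)^2+|aa^\star|\big)+2\tau\bar\ell .$$
By Lemma 2, $\mathbb Ea=\tau L_k/p$ and $\mathbb Ea^\star\le\tau/(2p)$. By Lemma 2 and Jensen's inequality, both second moments are at most $\tau^2\bar\ell^2\Gamma^h/p^2$.

We now average the two cases. The coefficient of $L_k$ is $-p\tau\le0$, so
$$\mathbb E\frac{U_{k+1}}{U_k}\le1-\frac\tau2+\tau\Big(p+2p\bar\ell+\frac{4\tau\bar\ell^2\Gamma^h}p\Big)\le1-\frac\tau4 .$$
Hence $e^{\tau k/4}U_k$ is a nonnegative supermartingale that starts at $|\mathcal N|$. By Ville's inequality, with probability at least $1-\delta$,
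$$\|x_{kh}\|^2\le(|\mathcal N|/\delta)^{1/\tau}e^{-k/4}\|x_0\|^2\quad\text{for all }k.$$
Inside a block, the squared norm grows by at most $b^{h-1}$. Together with (3), this gives the state bound. Summing over $t$ gives $J\le(1+\beta^2)(4h+1)e^{\Lambda_1}\le e^{2\Lambda_1}$. ∎

**Remark 1.** The algorithm does not depend on $\delta$, so the state converges exponentially with probability one. It also uses no Lyapunov function. It therefore covers gains that stabilize only the scheduling sequence that actually occurs.

### C. A polynomial-time scheme

Now let $C=0$, so that $A_t=A_s$ is constant and $B_t$ varies arbitrarily. Both are unknown. The case $C=DK$ with known $K$ reduces to this one through $u_t=u_t'-Kx_t$, with $\beta$ replaced by $\beta(1+\|K\|)$.

The scheme maintains a subspace $\mathcal V$ on which $A_s$ is known. In orthonormal coordinates of $\mathcal V$, it adapts the SDP variables $Z=(H,L)$ within
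$$\mathcal K=\{(H,L):\ I\preceq H\preceq\kappa I,\ \|L\|\le\beta\kappa\}.$$
Its parameters are
$$\sigma=\frac{\sqrt{\varepsilon/8}}\beta,\qquad a=2\beta^2\kappa,\qquad\bar g=\frac{(m+5)a^2}\sigma,\qquad\mu=\frac\varepsilon{4\bar g^2}.$$

**Algorithm 2.** Start with $\mathcal V=\{0\}$. At time $t$, do one of the following.

1. If $x_t\notin\mathcal V$, apply $u_t=0$ and record $A_sx_t=x_{t+1}$. Add $x_t$ to $\mathcal V$ and set $Z_{t+1}=(I,0)$.
2. If $x_t\in\mathcal V$, let $P_t=H_t^{-1}$ and $\xi=P_tx_t/\|x_t\|_{P_t}$. Draw $\eta$ uniformly from the unit ball and apply $u_t=\|x_t\|_{P_t}(L_t\xi+\sigma\eta)$. If $x_{t+1}\in\mathcal V$, put $e=x_{t+1}/\|x_t\|_{P_t}$, $y=P_te$ and
$$\hat f_t(H,L)=2y^\top A_sH\xi-y^\top Hy-(1-\varepsilon)\xi^\top H\xi+\frac{m+2}\sigma(y^\top e)\,\eta^\top L\xi .$$
Let $Z_{t+1}$ be the Frobenius projection of $Z_t-\mu\nabla\hat f_t$ onto $\mathcal K$.

The projection clips eigenvalues and singular values. Each step thus needs a fixed number of standard matrix factorizations, and we count time in this exact-arithmetic model.

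**Theorem 2.** Suppose $C=0$ and Assumptions 1 and 3 hold. With probability at least $1-\delta$, Algorithm 2 achieves $\|x_t\|^2\le e^{\Lambda_2-\varepsilon t/4}\|x_0\|^2$ for all $t$, and $\log J\le2\Lambda_2$, where
$$\Lambda_2=c\,n^2m^2\beta^{12}\kappa^6\varepsilon^{-2}\log(2n/\delta).$$

*Proof.* *Phases.* Case 1 occurs at most $n$ times. Call a maximal run of case 2 a phase, and let one start at time $t_0$. The space $\mathcal V$ contains all states seen so far, and it is spanned by states $x_i$ with $A_sx_i=x_{i+1}$. Hence it is $A_s$-invariant.

Let $t_1\le\infty$ be the first $t\ge t_0$ with $\operatorname{im}B_t\not\subseteq\mathcal V$. By exogeneity, $t_1$ is determined at time $t_0$. Unless the state is zero, the phase ends almost surely with step $t_1$, because $\eta$ has a density. Before $t_1$, the space $\mathcal V$ is invariant under $A_s+B_tF$, so (2) restricts to it. With $P$ and $F$ restricted to $\mathcal V$, put $H^\star=\kappa P^{-1}$ and $Z^\star=(H^\star,FH^\star)\in\mathcal K$.

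*One step.* Let $t_0\le t<t_1$, and put $e_0=(A_sH_t+B_tL_t)\xi$ and $y_0=P_te_0$. Then $e=e_0+\sigma B_t\eta$. Consider the linear function
$$f_t(H,L)=2y_0^\top(A_sH+B_tL)\xi-y_0^\top Hy_0-(1-\varepsilon)\xi^\top H\xi .$$
Since $\xi^\top H_t\xi=1$, we have $f_t(Z_t)=\|e_0\|_{P_t}^2-1+\varepsilon$. Maximizing over $y_0$ and using (2) gives $f_t(Z^\star)\le0$. From $\mathbb E\eta\eta^\top=I/(m+2)$ and the vanishing of odd moments,
$$\mathbb E\hat f_t(H,L)=f_t(H,L)-\sigma^2\,\mathbb E\|P_tB_t\eta\|_H^2 .$$
Consequently,
$$\mathbb E\hat f_t(Z^\star)\le0,\qquad\mathbb E\big[\|e\|_{P_t}^2-1-\hat f_t(Z_t)\big]\le-\varepsilon+2\sigma^2\beta^2=-\tfrac34\varepsilon. \tag{5}$$

We have $\|\xi\|\le1$, $\|H_t\xi\|\le\sqrt\kappa$ and $\|y\|\le\|e\|\le a$. Hence $\|\nabla\hat f_t\|_{\mathrm F}\le\bar g$. Since $H_{t+1}\succeq I$, it follows that $P_{t+1}\preceq(1+\mu\bar g)P_t$. Define
$$S_t=\log\|x_t\|_{P_t}^2+\frac1{2\mu}\|Z_t-Z^\star\|_{\mathrm F}^2 .$$
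The projection is nonexpansive, so $S_{t+1}-S_t\le X_t$ with
$$X_t=\|e\|_{P_t}^2-1-\hat f_t(Z_t)+\hat f_t(Z^\star)+\mu\bar g+\tfrac12\mu\bar g^2 .$$
By (5), the conditional mean of $X_t$ is at most $-\varepsilon/2$. The diameter of $\mathcal K$ is at most $d=3\beta\kappa\sqrt n$, and $|X_t|\le2\bar gd$.

*Summation.* Let $\theta=\varepsilon/(8\bar g^2d^2)$. By Hoeffding's lemma, $\exp(\theta(S_t+\varepsilon t/4))$ is a supermartingale up to time $t_1$. With probability at least $1-\delta/n$, all $t\in[t_0,t_1]$ therefore satisfy
$$\log\frac{\|x_t\|^2}{\|x_{t_0}\|^2}\le-\frac\varepsilon4(t-t_0)+\log\kappa+\frac{d^2}{2\mu}+\frac1\theta\log\frac n\delta .$$
There are at most $n$ phases. At most $2n$ steps are not covered by these bounds, and each multiplies $\|x_t\|$ by at most $a$. A union bound and $\bar g^2d^2/\varepsilon\le c\,nm^2\beta^{12}\kappa^6/\varepsilon^2$ give the state bound. The cost bound follows from $\|u_t\|\le(\beta\kappa+1)\|x_t\|$. ∎

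## V. Lower Bounds

We first show that both randomization and exogeneity are needed. The argument hides one direction among many, as in [16].

**Proposition 1.** For every deterministic controller, some system in Example 1 with an exogenous scheduling signal has $\log J\ge\lfloor e^{m/18}/5\rfloor$. If $\Delta_t$ may depend on $u_t$, the same holds for every randomized controller with probability greater than $\frac12$.

*Proof.* Let $T=\lfloor e^{m/18}/5\rfloor$. Let $u_0,\dots,u_{T-1}$ be the controller's responses to the states $x_t=2^t$. Draw $B_s$ uniformly from the sphere of radius $3$. A uniform unit vector has inner product at least $\alpha$ with a fixed unit vector with probability at most $e^{-m\alpha^2/2}$ [17, Lemma 2.2]. So, with probability at least $\frac35$, we have $|B_su_t|\le\|u_t\|$ for all $t<T$.

Fix a $B_s$ for which this event has probability at least $\frac35$ over the seed. On the event, $\Delta_t=-B_su_tu_t^\top/\|u_t\|^2$ is admissible for $t<T$, where $\Delta_t=0$ if $u_t=0$. It produces $x_T=2^T$. For a deterministic controller, this sequence can be fixed in advance. ∎

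On the same systems with exogenous scheduling, Algorithm 2 achieves $\log J=O(m^2)$.

### A. An auxiliary game

Fix integers $q,r\ge3$ and secret orthogonal $q\times q$ matrices $\Theta=(\Theta_0,\dots,\Theta_{r-1})$. The game consists of episodes, each with its own orthogonal matrices $R_0,\dots,R_r$. All these matrices are independent and Haar distributed.

An episode starts from a vector $y_0\in\mathbb R^q$ that is determined by what the player has seen. For $j=0,\dots,r-1$, the player chooses $v_j\in\mathbb R^q$ and sees $y_{j+1}=R_jv_j$. The player then sees the *output*
$$o=R_r(y_r-Wy_0),\qquad W=R_{r-1}\Theta_{r-1}\cdots R_0\Theta_0 .$$
Episodes may overlap according to a fixed timetable. A player who knows $\Theta$ obtains $o=0$ by choosing $v_j=\Theta_jy_j$.

Define the residuals $e_j=v_j-\Theta_jy_j$ and the matrices $W_j=R_{r-1}\Theta_{r-1}\cdots R_{j+1}\Theta_{j+1}R_j$. If $y_{j+1}=gR_jv_j$ for a scalar $g$, then telescoping gives
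$$y_r-g^rWy_0=\sum_{j=0}^{r-1}g^{r-j}W_je_j. \tag{6}$$

**Lemma 3.** Let $\alpha\ge16$. Consider $K\ge1$ episodes such that the first starts from a unit vector, and each later one starts from $\alpha$ times the output of the one before. Suppose that at most $q^{r/2-1}/5$ outputs of any episodes are revealed by the end of these $K$. Then, for every player, the last of the $K$ outputs satisfies $\|\alpha o\|\ge2^K$ with probability greater than $\frac12$.

*Proof.* Let $\nu$ be the law of one coordinate of a uniform unit vector in $\mathbb R^q$. Let $Q_k$ be its orthogonal polynomials, normalized by $Q_k(1)=1$. We use two standard facts [18, Ch. 2].

- The functions $\sqrt{N_k}\,Q_k$ form an orthonormal basis of $L^2(\nu)$, where $N_0=1$ and $N_k=\binom{q+k-2}k+\binom{q+k-3}{k-1}\ge q+k-1$ for $k\ge1$.
- For unit vectors $v,y,\zeta,\zeta'$ and a Haar matrix $R$ conditioned on $Rv=y$, the product formula $\mathbb EQ_k(\zeta'^\top R\zeta)=Q_k(v^\top\zeta)Q_k(y^\top\zeta')$ holds.

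*The law of one output.* Condition on $\Theta$, the seed, and everything seen before an output. Each $R_j$ of this episode, $j<r$, has affected the history only through $R_jv_j$. These matrices are thus conditionally independent, and $R_j$ is Haar conditioned on $R_jv_j=y_{j+1}$.

If $y_0$ or some $v_j$ is zero, then $Wy_0$ is uniform on the sphere of radius $\|y_0\|$. Otherwise, let hats denote normalized vectors, and put $a_j=\hat v_j^\top\Theta_j\hat y_j$ and $\omega=\hat y_r^\top W\hat y_0$. Applying the product formula to $R_{r-1},\dots,R_0$ in turn gives
$$\mathbb EQ_k(\omega)=\prod_{j=0}^{r-1}Q_k(a_j).$$
Let $\chi^2=\sum_{k\ge1}N_k\prod_jQ_k(a_j)^2$. Finite signed measures on $[-1,1]$ are determined by their moments. So, if $\chi<\infty$, the law of $\omega$ has the $\nu$-density
$$1+\sum_{k\ge1}N_k\prod_jQ_k(a_j)\,Q_k .$$
Its total variation distance from $\nu$ is at most $\chi/2$. The norm of $o$ is determined by $\omega$ and the history, and its direction is uniform and independent.

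*Comparison with a game without a secret.* In the *null game*, every $Wy_0$ is replaced by an independent uniform vector of norm $\|y_0\|$. The history of that game is independent of $\Theta$. Given this history, the $a_j$ of one episode are independent with law $\nu$. Hence, in the null game,
$$\mathbb E\chi^2\le\sum_{k\ge1}N_k^{1-r}\le q^{3-r}\sum_{i\ge q}i^{-2}\le2q^{2-r},$$
where $\chi=0$ in the degenerate cases above.

Couple the two games step by step, with a maximal coupling at each output. The probability that they first differ at a given output is at most the null expectation of $\chi/2$. This is at most $q^{1-r/2}$. The games therefore agree throughout with probability at least $\frac45$.

*Growth in the null game.* There, $\|o\|\ge\|y_0\|\sqrt{1-\omega^2}$ with $\omega\sim\nu$ independent of the past. The mean of $(1-\omega^2)^{-1/2}$ is $\pi/2$ for $q=3$, and it decreases with $q$. The last output thus satisfies $\mathbb E\|\alpha o\|^{-1}\le(\pi/32)^K\le8^{-K}$. By Markov's inequality, $\|\alpha o\|\ge2^K$ with probability at least $\frac34$. The claim follows from $\frac34-\frac15>\frac12$. ∎

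Both constructions below store an episode in the state. For $j=0,\dots,r$, *layer* $j$ is a block of state coordinates
$$X^j=(y_0,v_0,\dots,v_{j-1},y_j)\in\mathbb R^{(2j+1)q}.$$
We write $\bar y^j$ for its last entry and $e(X^j)=(e_0,\dots,e_{j-1})$ for its residuals. The map $e$ is linear and $\|e(X^j)\|^2\le2\|X^j\|^2$.

### B. The degree must be linear in the halving time

**Theorem 3.** Let $m\ge3$, $h\ge7$, $n\ge h^2m$ and $\beta\ge16\sqrt h$. For every randomized controller, there are an initial state and a system (1) such that:

1. Assumptions 1 and 2 hold, and Assumption 3 holds with $\kappa\le ch^2$ and $\varepsilon=1/h$;
2. $\log J\ge\lfloor m^{(h-6)/4}/5\rfloor$ with probability greater than $\frac12$.

*Proof.* Take $q=m$ and $r=\lfloor(h-1)/2\rfloor$. The layers $X^0,\dots,X^r$ use $(r+1)^2m\le n$ coordinates. We choose $[C\ D]=I$, so that any sequence $[A_t\ B_t]$ has the form (1). At a time congruent to $j$ modulo $r+1$, set
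$$(X^{j+1})^+=(X^j,\tilde u,R_j\tilde u),\qquad\tilde u=u-\sum_{i<r,\ i\ne j}\Theta_i\bar y^i,\qquad\text{if }j<r,$$
$$(X^0)^+=16R_r\sum_{i<r}W_ie_i(X^r),\qquad\text{if }j=r.$$
All other coordinates are set to zero, and each period uses new matrices $R_i$. These maps have norm at most $16\sqrt{2r}\le\beta$.

*Stabilizability.* Let $Fx=\sum_{i<r}\Theta_i\bar y^i$, so that $\|F\|=\sqrt r$. For $\rho\in(0,1)$, put $\lambda=256r(2r+1)\rho^{-2r-2}$ and
$$V(x)=\sum_{j=0}^r\rho^{2j}\Big(\|X^j\|^2+2(r-j)\|\bar y^j\|^2+\lambda\|e(X^j)\|^2\Big).$$
Unused coordinates are added to $V$ with unit weight.

Under $u=Fx$, we have $\tilde u=\Theta_j\bar y^j$ for every state. For $j<r$, the new residual is therefore zero, and the new bracket of layer $j+1$ equals the old bracket of layer $j$. For $j=r$,
$$V(x^+)\le256r(2r+1)\|e(X^r)\|^2\le\rho^2V(x).$$
Thus $V(x^+)\le\rho^2V(x)$ at all times and states. The condition number of $V$ is at most $cr^2\rho^{-4r}$.

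The choice $\rho^2=1-1/r$ gives Assumption 3. Also $\|\Phi_F(t+h,t)\|^2\le cr^2\rho^{2h-4r}$ for every $\rho$. Since $h>2r$, letting $\rho\to0$ gives Assumption 2.

*Cost.* Start from a unit vector in layer $0$. Only one layer is nonzero at any time, so $\tilde u=u$. By (6) with $g=1$, the controller plays the game with $\alpha=16$ and no overlaps. Let $K=\lfloor m^{r/2-1}/5\rfloor$. Lemma 3 gives $J\ge4^K$ with probability greater than $\frac12$, and this is trivial if $K=0$.

The matrices $\Theta_j,R_j$ are independent of the seed. By Fubini's theorem, they can be fixed so that the probability over the seed still exceeds $\frac12$. Finally, $r/2-1\ge(h-6)/4$. ∎

**Remark 2.** Fix $h\ge7$, $\beta=16\sqrt h$ and $n=h^2m$. By Theorems 1 and 3, the best guaranteed median of $\log J$ grows polynomially in $m$, with degree between $(h-6)/4$ and $2h+2$. If instead $m=3$ and $h$ grows, the model-based cost is polynomial in $n$, while $J\ge\exp\exp(\Omega(\sqrt n))$.

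### C. Known scheduling bound

In Theorem 3, the set of scheduling values depends on the secret. In [1], the controller knows $C$, $D$ and a set
$$\Pi=\{\Delta:\ [I\ \Delta]\,G\,[I\ \Delta]^\top\succeq0\}$$
that contains all $\Delta_t$. The next construction places the secret in $A_s$ alone. The scheduling signal cancels the visible effect of the secret, and it uses the remaining part of its bound to generate the outputs of the game.

**Theorem 4.** Let $q,r\ge3$. There are matrices $B_s,C,D$ and $G=\operatorname{diag}(G_{11},-I)$ with $G_{11}\succ0$, $m=qr$ and $n\le cqr^3$, and a family of matrices $A_s$, such that:

1. For each member of the family, one pair $(F,P)$ satisfies Assumption 3 for all scheduling signals in $\Pi$, with $\beta=3$ and $\kappa=1/\varepsilon\le cr^{14}$. This gain achieves $J\le2\kappa$.
2. For every randomized controller, which may know $B_s,C,D,G$ and the family, there are a member, an initial state and a signal in $\Pi$ satisfying Assumption 1 for which $\log J\ge\lfloor q^{r/2-1}/(cr^2)\rfloor$ with probability greater than $\frac12$.

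*Proof.* Put
$$S=2^{14}r^2,\qquad g^2=1-\frac1r,\qquad\lambda^2=\frac1{8r},\qquad\gamma^2=1-\frac1S,\qquad T=r+S+1.$$
Let $E$ be the orthogonal projector of $\mathbb R^{(2r+1)q}$ onto $(\ker e)^\perp$. Since $ee^\top=2I$, we have $\|e(X)\|^2=2\|EX\|^2$.

*The system.* After $X^0,\dots,X^r$, add layers $(X^{r+k},f^k,d^k)$ for $k=1,\dots,S$. Here $X^{r+k},f^k\in\mathbb R^{(2r+1)q}$ and $d^k\in\mathbb R^q$. The input is $u=(u^0,\dots,u^{r-1})$. For $0\le j<r$ and $0\le k<S$, and with $d^0=0$, let
$$\begin{aligned}
(X^{j+1})^+&=(X^j,u^j,w_y^j),&(X^{r+k+1})^+&=X^{r+k},\\
(f^{k+1})^+&=\lambda EX^{r+k}+w_f^k,&(d^{k+1})^+&=d^k+w_d^k,
\end{aligned}$$
and $(X^0)^+=d^S/\sqrt S$. Setting $w=0$ defines $A_s$ and $B_s$. The components of $z$ are
$$z_y^j=gu^j,\qquad z^0=\lambda X^r,\qquad z^k=\big(\gamma f^k,\ \lambda S^{-1/2}X^{r+k}\big)\quad(1\le k<S).$$

Let $B_0$ be diagonal, with entry $1$ on the coordinates where $w$ enters and a number $\varsigma\in(0,1)$, chosen below, elsewhere. Take $G_{11}=B_0^2$, so that $\Pi=\{B_0\tilde\Delta:\|\tilde\Delta\|\le1\}$. Only $A_s$ depends on $\Theta$. Since $\|[A_s\ B_s]\|\le\sqrt2$ and $\|[C\ D]\|\le1$, the norm bound $\beta=3$ holds on all of $\Pi$.

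*Stabilizability.* Let $F$ be given by $u^j=\Theta_j\bar y^j$. Then $\|F\|=1$ and $\|z\|\le\|x\|$. From the zero state, and for any signal $w$, all residuals vanish. Hence $f^{k+1}$ is a delayed copy of $w_f^k$, and it contributes at most $\gamma^2$ times its energy to $z$. Each entry $y_j$ of an episode contributes at most
$$(g^2+4\lambda^2)\|y_j\|^2\le\gamma^2\|y_j\|^2$$
to the energy of $z$, including the contribution of $v_j=\Theta_jy_j$. The entries $y_j$ with $j\ge1$ are values of $w_y$. The entry $y_0$ is $S^{-1/2}$ times a sum of $S$ values of $w_d$, and no value is used twice. Therefore $\|z\|_{\ell_2}\le\gamma\|w\|_{\ell_2}$.

The matrix $A_F=A_s+B_sF$ shifts the $T$ layers cyclically. It annihilates the content of layer $0$ after one cycle, so $A_F^{2T}=0$. Following one layer at a time gives $\|A_F^t\|^2\le(2r+1)(1+\lambda^2)\le3r$.

Put $\vartheta=2T\sqrt{3r}$, $\iota=1/(4S)$ and $\varsigma=\iota/\vartheta$. Then $\gamma+\varsigma\vartheta\le1-\iota$, and the system $x^+=A_Fx+B_0\tilde w$ satisfies
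$$\|z\|_{\ell_2}\le(1-\iota)\|\tilde w\|_{\ell_2}+\vartheta\|x_0\|,\qquad\|x\|_{\ell_2}\le\vartheta\big(\|\tilde w\|_{\ell_2}+\|x_0\|\big).$$
Define
$$V(x_0)=\sup_{\tilde w\in\ell_2}\Big(\|x\|_{\ell_2}^2+\frac{3\vartheta^2}\iota\big(\|z\|_{\ell_2}^2-\|\tilde w\|_{\ell_2}^2\big)\Big).$$
By the two estimates, the expression in the supremum is at most $\kappa\|x_0\|^2-\vartheta^2\|\tilde w\|_{\ell_2}^2$, where $\kappa=2\vartheta^2+3\vartheta^4/\iota^2\le cr^{14}$. It is quadratic in $(x_0,\tilde w)$ and strongly concave in $\tilde w$. So $V$ is a quadratic form, and $\|x\|^2\le V(x)\le\kappa\|x\|^2$.

Splitting off the first time step gives $V(x^+)\le V(x)-\|x\|^2$ whenever $\|\tilde w\|\le\|z\|$. This proves part 1.

*The scheduling signal.* The contents of the layers belong to overlapping episodes, one starting at each time. Give each episode its own matrices $R_i$. Put $\zeta^0=z^0$ and $\zeta^k=[\gamma I\ \ S^{-1/2}I]z^k$ for $k\ge1$, so that $\|\zeta^k\|\le\|z^k\|$. Using the matrices of the episode in the respective layer, set
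$$w_y^j=R_jz_y^j,\qquad w_f^k=(I-E)\zeta^k,\qquad w_d^k=\frac{R_r}{\sqrt{2r}}\sum_{i<r}g^{r-i}W_ie_i(\zeta^k).$$
The Cauchy–Schwarz inequality gives $\|w_d^k\|\le\|E\zeta^k\|$. Hence $z\mapsto w$ is a linear contraction. It defines a matrix $\Delta_t\in\Pi$ that depends only on $\Theta$ and the $R_i$.

*Cost.* Start from a unit vector in layer $0$. If $f^k=\lambda X^{r+k}$, then $\zeta^k=\lambda X^{r+k}$ and $(f^{k+1})^+=\lambda X^{r+k}$. By induction, $f^k=\lambda X^{r+k}$ at all times and for all inputs, so these coordinates reveal nothing new.

After $y_j$ and $v_j$ are divided by $g^j$, the layers record episodes of the game. By (6), $d^k=kg^ro/(4r)$. The state thus contains only what a player sees. The next episode in the same cycle starts from $32g^ro$, and $32g^r\ge16$.

One output is revealed per time step. We apply Lemma 3 to the episodes starting at times $0,T,2T,\dots$, with $K=\lfloor q^{r/2-1}/(5T)\rfloor$. Fixing the random matrices as in Theorem 3 proves part 2. ∎

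For $q=3$, Theorem 4 gives $J\ge\exp\exp(\Omega(n^{1/3}))$. Theorem 2 therefore cannot be extended to arbitrary $C$ and $D$, even with the prior knowledge of [1].

## VI. Conclusion

We bounded the cost of stabilizing a noise-free, unconstrained LPV system without knowing its matrices or its exogenous scheduling signal. For a fixed halving time and norm bound, randomization reduces the cost from doubly to singly exponential in the dimensions. The degree of the polynomial in the exponent must grow linearly with the halving time. For quadratically stabilizable systems with a scheduled input matrix, a polynomial-time scheme makes this exponent polynomial in all parameters. For general scheduling channels, no scheme does.

The upper and lower bounds on the degree differ by a factor of about eight, and the optimal degree for a known QMI is not determined. Process noise and hard constraints are not treated.
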